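# Is the Linear Independence Kink Qualification Generic for Programs with Loops and Shared Subroutines?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baumgärtner, Bethke, Shyshkanova and Walther proved that the linear independence kink qualification (LIKQ) is generic in abs-smooth optimization when every step of the evaluation procedure is perturbed separately, as a function of all earlier variables. Here genericity is proved for perturbations that keep the program fixed and change only its subroutines, each of which may be called many times. One generic set of subroutines yields LIKQ for all programs that never pass a variable twice to the same argument slot of the same subroutine. This covers the earlier setting, time-invariant control problems of every horizon, and stencil computations on every grid. For all other programs, a sharp bound on the generic rank defect is given, together with a decidable necessary and sufficient condition for the genericity of LIKQ.

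## 1 Introduction

An abs-smooth optimization problem has the form

$$
\text{minimize } f(x,|z|,z)\quad\text{s.t.}\quad z=c(x,|z|,z),\quad g(x,|z|,z)\ge 0,\quad h(x,|z|,z)=0. \tag{1}
$$

Here $x\in\mathbb R^n$, the functions $c,g,h$ are smooth and have $s,p,q$ components, and $c_i$ involves only those $z_j$ with $j<i$. The *switching variables* $z_i$ are the intermediate results of a computer program, as in algorithmic differentiation [Gri13]. The linear independence kink qualification (LIKQ) makes optimality conditions for (1) checkable in polynomial time [GW16, HS20]. For $s=0$ it is the classical LICQ.

Baumgärtner, Bethke, Shyshkanova and Walther [BBSW24, Theorem 16] showed, for $C^k$ data with $k\ge n-q$, that LIKQ holds at all feasible points for an open and dense set of tuples $(c_1,\dots,c_s,g,h)$ in the strong Whitney topology. Their perturbations act on each component separately and make it depend on all earlier variables. An actual program, however, usually consists of a few subroutines that are called repeatedly. In a time-stepping loop, for instance, the same functions occur in every step. Such problems form a nowhere dense set in the space of all problems (1), so the theorem gives no information about them.

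For such programs the answer depends on how the calls are connected. Consider

$$
z_1=\phi(x_1,x_2),\quad z_2=\phi(x_2,x_1)
\qquad\text{and}\qquad
z_1=\phi(x_0,x_1),\quad z_2=\phi(x_0,x_2). \tag{2}
$$

In both programs the two calls evaluate $\phi$ at the same point when $x_1=x_2$, and no perturbation of $\phi$ can then move $z_1$ and $z_2$ independently. The usual transversality argument therefore breaks down for both. Nevertheless, LIKQ is generic for the first program, while it fails on an open set of functions $\phi$ for the second.

The difference is that the second program passes $x_0$ twice to the same slot of $\phi$. Programs without such a repetition will be called *unbranched*. This paper proves the following for every $k\ge1$.

- For one generic set of $C^k$ subroutines, all unbranched programs satisfy LIKQ at all feasible points. For arbitrary programs, the rank defect obeys a sharp combinatorial bound (Theorem 14).
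- For $C^2$ subroutines, in any dimension, almost every polynomial perturbation of an explicit degree has the same effect on a given program.
- For every program, LIKQ is either generic or violated on a nonempty $C^1$-open set. An algebraic criterion, which is independent of $k$ and decidable for rational constants, tells which case occurs (Theorem 16).

The theorem of [BBSW24], including openness, is the special case in which each subroutine is called once with all available arguments (Corollary 15).

Genericity of LICQ goes back to [SR79] and to the work presented in [JJT00]. It was extended to complementarity constraints in [SS01], and generic parameter families of constraints are studied in [HHT25a, HHT25b]. The proof in [BBSW24] uses the structured jet-transversality theorem of [Gün08]. In these results on constraint qualifications, different constraints can be perturbed independently. Joly [Jol12] proves generic simplicity of equilibria for networks with a prescribed dependency graph, again with a separate function for each cell. Repeated evaluation of one function is handled by the Kupka–Smale theorem for periodic points [PdM82] and by Wendl's transversality theory for multiply covered holomorphic curves [Wen23], which suggested the word "unbranched". The results below appear to be new even for smooth constraints.

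The proofs draw on several known ideas. A lower bound on the transcendence degree of the jets of a generic function appears in Zilber's theory of generic functions [Zil02] and, for smooth functions of one variable, in Le Gal's work [LG10]. Lemma 8 is a multivariate first-order version of it, proved with polynomial probes as in [HSY92]. Lemma 9 is a real analogue of the existential closedness property in the theory of generic functions. The main new step turns the transcendence bound into a rank statement. It uses the inductive proof of Hall's theorem from [HV50] and the relation between matchings and generic ranks from [Edm67].

Section 2 defines programs and branching. Section 3 describes the jets of generic subroutines, and Section 4 expresses LIKQ in terms of these jets. The genericity theorems follow in Section 5, and Section 6 lists open questions.

Throughout, $[m]=\{1,\dots,m\}$, and $|S|$ is the cardinality of a finite set $S$. The Jacobian with respect to the $i$-th block of arguments is written $\mathrm D_i$. A set is called *generic* if it contains a dense $G_\delta$ set.

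## 2 Prerequisites from abs-smooth optimization

Fix $k\in\{1,2,\dots,\infty\}$ and a finite set $\mathcal T$ of *routines* with arities $r_\tau\ge1$. A *library* is an element

$$
\phi=(\phi_\tau)_{\tau\in\mathcal T}\in\mathcal L^k:=\prod_{\tau\in\mathcal T}C^k(\mathbb R^{r_\tau}).
$$

Vector-valued routines are treated componentwise. The space $\mathcal L^k$ carries the strong Whitney $C^k$-topology. A basic neighborhood of $\phi$ consists of all $\psi$ such that the partial derivatives of $\psi_\tau-\phi_\tau$ of order at most $\ell$ are pointwise smaller in modulus than $\varepsilon_\tau$. Here $\ell\le k$ is finite and the $\varepsilon_\tau$ are positive continuous functions.

Fix also a countable real closed field $K\subset\mathbb R$ of *constants*. Every countable set of real numbers lies in such a field.

**Definition 1 (Programs).** A *program* $\Pi$ with $n$ inputs, $s$ switches, $p$ inequalities and $q$ equations is a list of $m=s+p+q\ge1$ *calls*

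$$
u_{n+j}=\phi_{\tau_j}(a_{j,1},\dots,a_{j,r_{\tau_j}}),\qquad j\in[m], \tag{3}
$$

in the variables $u=(x,z,\mathbf g,\mathbf h)\in\mathbb R^n\times\mathbb R^s\times\mathbb R^p\times\mathbb R^q$. Each argument $a_{j,l}$ is a constant from $K$, an input $x_i$, or one of $z_i$ and $|z_i|$ with $i<j$. In the nonconstant cases, call $j$ is said to *read* the variable $x_i$ or $z_i$, respectively, in *slot* $l$. The argument vector of call $j$ is denoted by $a_j(u)$, and $N_\tau$ is the number of calls of the routine $\tau$.

Given a library, the right-hand sides of (3), with $y_i$ in place of $|z_i|$, are the components of functions $c,g,h$ of $(x,y,z)$ as in (1). Each input $x$ determines $u$, and $x$ is *feasible* if $\mathbf g\ge0$ and $\mathbf h=0$. The function $f$ does not enter LIKQ.

With $\Sigma=\operatorname{diag}(\operatorname{sign}z)$ and all derivatives taken at $(x,|z|,z)$, put

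$$
\begin{aligned}
J_z&=(I_s-\mathrm D_2c\,\Sigma-\mathrm D_3c)^{-1}\mathrm D_1c,\\
J_g&=\mathrm D_1g+(\mathrm D_2g\,\Sigma+\mathrm D_3g)J_z,\\
J_h&=\mathrm D_1h+(\mathrm D_2h\,\Sigma+\mathrm D_3h)J_z.
\end{aligned}
$$

Stacking these matrices gives $J\in\mathbb R^{m\times n}$.

**Definition 2 (LIKQ).** Let $x$ be feasible, let $A=\{j\in[m]:u_{n+j}=0\}$, and let $J_A$ consist of the rows of $J$ indexed by $A$. The *defect* at $x$ is

$$
\operatorname{def}(x):=|A|-\operatorname{rank}J_A .
$$

LIKQ holds at $x$ if $\operatorname{def}(x)=0$. For $X\subseteq\mathbb R^n$, the set of libraries for which LIKQ holds at all feasible $x\in X$ is denoted by $\mathcal G_\Pi(X)$, and $\mathcal G_\Pi:=\mathcal G_\Pi(\mathbb R^n)$.

The set $A$ consists of the active switches, the active inequalities and all equations. Hence this is the condition of [BBSW24, Definition 2].

**Definition 3 (Branching).** Two different calls of the same routine form a *branched pair* if they read the same variable in the same slot and there is no slot in which they hold two different constants. A program without branched pairs is *unbranched*.

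For a given library, a branched pair $\{j,j'\}$ is a *conflict at $x$* if $a_j(u)=a_{j'}(u)$. The least size of a set of calls that meets every conflict at $x$ is denoted by $\operatorname{cov}(x)$.

A variable of an unbranched program may still be read many times, by different routines or in different slots of one routine.

**Example 4 (Unbranched programs).**

a) Every program that calls each routine at most once is unbranched. This allows (1) with any prescribed sparsity pattern.

b) The time-invariant control system with state vectors $\xi_t$ and control vectors $v_t$,

$$
z_t=\phi_c(\xi_t,v_t),\quad \phi_g(\xi_t,v_t,|z_t|)\ge0,\quad \phi_h(\xi_t,v_t,|z_t|,\xi_{t+1})=0,\qquad t\in[T],
$$

is unbranched for every $T$. The states $\xi_1$ and $\xi_{T+1}$ may be free, constant or identified with each other. The explicit form $\xi_{t+1}=\phi_F(\xi_t,v_t,|z_t|)$ is covered by counting the computed states as switching variables.

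c) A stencil computation $z_i=\phi(x_{i+\delta_1},\dots,x_{i+\delta_r})$ on a finite or periodic grid is unbranched. So is a sequence of such sweeps, each applied to the results of the previous one or to their absolute values.

d) The calls $z_i=\phi(x,b_i)$ with pairwise different constant data vectors $b_i$ form an unbranched program.

**Example 5 (Stable failure of LIKQ).** Let $p=q=0$ and $z_t=\phi(x_0,x^{(t)})$ for $t\in[T]$, where $T\ge2$. The scalar $x_0$ and the vectors $x^{(t)}\in\mathbb R^{r-1}$ are separate inputs. Assume that $\phi$ is negative at the origin and positive on the unit sphere, which is a $C^0$-open condition.

Let $w^*$ maximize $w_1$ over $\{w:\|w\|\le1,\ \phi(w)\le0\}$. Then $\|w^*\|<1$, and maximality forces $\phi(w^*)=0$ and $\partial_l\phi(w^*)=0$ for $l\ge2$. Choose the input such that every call receives $w^*$. All switches are then active and all rows of $J_z$ are equal. Thus $\operatorname{def}(x)\ge T-1=\operatorname{cov}(x)$.

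## 3 Prerequisites from differential topology and real algebraic geometry

For a finite family $a$ of real numbers, $\operatorname{td}(a)$ denotes the transcendence degree of $K(a)$ over $K$. A set is *$K$-semialgebraic* if it is a Boolean combination of polynomial inequalities with coefficients in $K$. The following standard facts will be used; see [BCR98].

- **(S1)** Coordinate projections of $K$-semialgebraic sets are $K$-semialgebraic. Every $K$-semialgebraic set $W$ is a finite union of $K$-semialgebraic $C^\infty$ submanifolds of dimension at most $\dim W$.
- **(S2)** Every point $a$ of a $K$-semialgebraic set $W$ satisfies $\operatorname{td}(a)\le\dim W$. Conversely, every point $a$ lies in a real algebraic set of dimension $\operatorname{td}(a)$ that is defined over $K$.
- **(S3)** Let $W$ be a $K$-semialgebraic submanifold and $\pi$ a coordinate projection. The points at which $\pi|_W$ has rank less than $d$ form a $K$-semialgebraic set whose image has dimension less than $d$.

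**Definition 6 (Admissible multijets).** A *set of sites* is a finite set $E$ with a routine $\tau_e$ for each $e\in E$. Put $r_e=r_{\tau_e}$, $E_\tau=\{e:\tau_e=\tau\}$, and

$$
d(S)=\sum_{e\in S}(r_e+1)\qquad\text{for }S\subseteq E .
$$

Let $\Omega_E$ be the open set of all $w=(w_e)\in\prod_e\mathbb R^{r_e}$ for which the pairs $(\tau_e,w_e)$ are pairwise different. A *multijet* is a tuple $\zeta=(w_e,o_e,\gamma_e)_{e\in E}$ with $w\in\Omega_E$, $o_e\in\mathbb R$ and $\gamma_e\in\mathbb R^{r_e}$. The multijets form the space $\mathcal J_E\cong\Omega_E\times\mathbb R^{d(E)}$. The multijets of a library are

$$
j^1_E\phi(w)=\big(w_e,\phi_{\tau_e}(w_e),\nabla\phi_{\tau_e}(w_e)\big)_{e\in E}.
$$

Let $\pi_S$ be the projection onto the components in $S$. A multijet $\zeta$ is *admissible* if

$$
\operatorname{td}(\pi_S\zeta)\ge d(S)\qquad\text{for all }S\subseteq E. \tag{4}
$$

The set of all libraries in $\mathcal L^k$ that have only admissible multijets, for all sets of sites, is denoted by $\mathcal G$.

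**Lemma 7 (Hermite interpolation).** The derivatives of order $0,\dots,\kappa$ at $N$ different points $w_1,\dots,w_N\in\mathbb R^r$ can be prescribed arbitrarily by a polynomial of degree less than $(\kappa+1)N$.

*Proof.* The polynomial $\prod_{i'\ne i}\langle w-w_{i'},w_i-w_{i'}\rangle^{\kappa+1}$ is nonzero at $w_i$, and its $\kappa$-jets at the other points vanish. Multiplying it by a polynomial of degree at most $\kappa$ produces any $\kappa$-jet at $w_i$. Now sum over $i$. ∎

**Lemma 8 (Admissibility is generic).**

a) Let $\phi\in\mathcal L^2$ and let $E$ be a nonempty set of sites. Let $\mathcal P$ be a finite-dimensional space of polynomial libraries that contains all $P$ with $\deg P_\tau<2|E_\tau|$ for all $\tau$. For all $P\in\mathcal P$ outside a set of Hausdorff dimension at most $\dim\mathcal P-1$, every multijet $j^1_E(\phi+P)(w)$ is admissible.

b) The set $\mathcal G$ is a dense $G_\delta$ subset of $\mathcal L^k$.

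*Proof.* a) Fix a nonempty $S\subseteq E$ and a real algebraic set $W$ over $K$, in the ambient space of $\mathcal J_S$, with $\dim W<d(S)$. By Lemma 7, the map

$$
\Omega_S\times\mathcal P\to\mathcal J_S,\qquad (w,P)\mapsto j^1_S(\phi+P)(w),
$$

is a $C^1$ submersion with fibers of dimension $\dim\mathcal P-d(S)$. By (S1), the preimage of $W$ is a finite union of $C^1$ manifolds of dimension at most $\dim\mathcal P-1$. Projection to $\mathcal P$ does not increase Hausdorff dimension. There are countably many pairs $(S,W)$, and by (S2) they account for all violations of (4).

b) For a set of sites $E$, a real algebraic set $W$ over $K$ with $\dim W<d(E)$, and a compact set $C\subset\Omega_E$, put

$$
O(E,W,C)=\{\phi: j^1_E\phi(C)\cap W=\emptyset\}.
$$

This set is open even for $C^1$ convergence on compact sets. By (S2), $\mathcal G$ is the intersection of countably many such sets.

Let $U\subseteq\mathcal L^k$ be open and nonempty. Since $C^\infty$ functions are dense in the strong $C^k$-topology [Hir76, Chapter 2], $U$ contains a set $\phi^0+\mathcal B$ with $\phi^0\in\mathcal L^\infty$ and

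$$
\mathcal B=\{\psi\in\mathcal L^\infty:|\partial^\alpha\psi_\tau|\le\varepsilon_\tau\text{ for all }\tau\text{ and }|\alpha|\le\ell\},
$$

where $\ell$ is finite and the $\varepsilon_\tau$ are positive and continuous. Equip $\mathcal B$ with the topology of $C^\infty$ convergence on compact sets. It is a closed convex subset of a Fréchet space and hence a Baire space.

The set of all $\psi\in\mathcal B$ with $\phi^0+\psi\in O(E,W,C)$ is open in $\mathcal B$. To see that it is dense, take $\psi\in\mathcal B$ and $\delta\in(0,1)$. Choose compactly supported smooth functions $\chi_\tau$ that equal one near $\{w_e:w\in C,\ e\in E_\tau\}$. With $\mathcal P$ as in a), all small $P\in\mathcal P$ satisfy $\chi P\in\delta\mathcal B$, and hence

$$
\psi'=(1-\delta)\psi+\chi P\in\mathcal B .
$$

Part a), applied to $\phi^0+(1-\delta)\psi$, gives arbitrarily small $P$ with $\phi^0+\psi'\in O(E,W,C)$. Letting $\delta$ and $P$ tend to zero proves density. By Baire's theorem, $\phi^0+\mathcal B$ meets $\mathcal G$. ∎

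The next lemma shows that (4) is the only semialgebraic restriction that holds generically. It is needed only for Theorem 16.

**Lemma 9 (Stable realization).** Let $B\subseteq\mathcal J_E$ be $K$-semialgebraic and contain an admissible multijet. Then there are a polynomial library $\phi^*$ with $\deg\phi^*_\tau<3|E_\tau|$, a compact set $C\subset\Omega_E$ and $\varepsilon>0$ such that

$$
j^1_E\phi(C)\cap B\ne\emptyset\qquad\text{whenever }\phi\in\mathcal L^1\text{ and }\max_C\|j^1_E\phi-j^1_E\phi^*\|<\varepsilon .
$$

*Proof.* By (S1), the admissible multijet lies in a $K$-semialgebraic submanifold $W\subseteq B$. By (S2) and (S3), each $\pi_S|_W$ has rank at least $d(S)$ at this point. After replacing $W$ by a relatively open neighborhood of the point, one has

$$
\dim\pi_S(T_\zeta W)\ge d(S)\qquad\text{for all }\zeta\in W,\ S\subseteq E. \tag{5}
$$

Let $\mathcal Q_e$ be the space of polynomials of degree at most three on $\mathbb R^{r_e}$, and let $\mathcal Q_S=\prod_{e\in S}\mathcal Q_e$. The map

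$$
\Psi:\Omega_E\times\mathcal Q_E\to\mathcal J_E,\qquad \Psi(w,Q)=\big(w_e,Q_e(w_e),\nabla Q_e(w_e)\big)_{e\in E},
$$

is a surjective submersion. Thus $Z=\Psi^{-1}(W)$ is a nonempty manifold. Let $\rho:Z\to\mathcal Q_E$ be the projection.

*Step 1: $\rho$ is a submersion at some point.* Assume the contrary. Near a point of maximal rank, the constant rank theorem gives an open set $Z'\subseteq Z$ and a submanifold $Y\subset\mathcal Q_E$ of codimension $\kappa\ge1$ such that $\rho:Z'\to Y$ is a surjective submersion.

Let $(w,Q)\in Z'$. If each $\dot Q_e$ has zero value and gradient at $w_e$, then $(0,\dot Q)$ is tangent to $Z$, so $\dot Q\in T_QY$. Hence every linear functional $\eta=(\eta_e)$ that annihilates $T_QY$ has components of the form

$$
\eta_e(\dot Q_e)=\mu_{e,0}\,\dot Q_e(w_e)+\langle\mu_e,\nabla\dot Q_e(w_e)\rangle. \tag{6}
$$

By Lemma 7, the 1-jets of a cubic at two different points can be chosen independently. A nonzero functional of the form (6) therefore determines $w_e$.

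Put $S(Q)=\{e:\mathcal Q_e\not\subseteq T_QY\}$. This set is nonempty, and the condition $e\in S(Q)$ is open in $Q\in Y$. Near a point where $|S(Q)|$ is largest, $S(Q)$ thus equals a fixed set $S$. There the constant vector fields from $\mathcal Q_{E\setminus S}$ are tangent to $Y$. After shrinking $Y$ and $Z'$, one has $Y=Y_S\times U$, where $U\subseteq\mathcal Q_{E\setminus S}$ is open and $Y_S\subset\mathcal Q_S$ is a submanifold of codimension $\kappa$.

Now $T_QY$ depends only on $Q_S$, and for each $e\in S$ its annihilator contains some $\eta$ with $\eta_e\neq0$. By (6), $w_S$ is constant on the fibers of the submersion $Z'\to Y_S$.

Fix $(w,Q)\in Z'$ and let $L$ be the projection of $T_{(w,Q)}Z$ onto the coordinates $(\dot w_S,\dot Q_S)$. On $L$, the vector $\dot Q_S$ is tangent to $Y_S$, and $\dot Q_S=0$ implies $\dot w_S=0$. Thus

$$
\dim L\le\dim\mathcal Q_S-\kappa .
$$

On the other hand, $\Psi$ is locally the product of the analogous submersions $\Psi_S$ and $\Psi_{E\setminus S}$. With $\zeta=\Psi(w,Q)$, it follows that $L=(\mathrm D\Psi_S)^{-1}(\pi_S(T_\zeta W))$. By (5),

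$$
\dim L=\dim\pi_S(T_\zeta W)+\dim\mathcal Q_S-d(S)\ge\dim\mathcal Q_S ,
$$

a contradiction.

*Step 2: construction of $\phi^*$.* Let $\rho$ be a submersion at $(w^*,Q)$. Every tangent vector of $\mathcal J_E$ at $\Psi(w^*,Q)$ has the form $\mathrm D\Psi(\dot w,\dot Q)$, and some $(\dot w',\dot Q)$ is tangent to $Z$. The vector therefore lies in $\mathrm D\Psi(\dot w-\dot w',0)+TW$. Hence $\Psi(\cdot,Q)$ meets $W$ transversally at $w^*$.

By Lemma 7 there is a library $\phi^*$ of the stated degrees such that $\phi^*_{\tau_e}$ and $Q_e$ have the same 2-jet at $w_e^*$ for all $e$. Then $j^1_E\phi^*$ also meets $W$ transversally at $w^*$.

Near the intersection point, write $W=F^{-1}(0)$ with a submersion $F$. The map $F\circ j^1_E\phi^*$ is a submersion at $w^*$, so it has a continuous right inverse $\iota$ on a small closed ball around zero. Let $C$ be the image of $\iota$. If $j^1_E\phi$ is close enough to $j^1_E\phi^*$ on $C$, then

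$$
b\mapsto b-F\big(j^1_E\phi(\iota(b))\big)
$$

maps the ball continuously into itself. Brouwer's theorem gives a fixed point $b$, and $j^1_E\phi(\iota(b))\in W\subseteq B$. ∎

## 4 LIKQ as a condition on multijets

Multijets refer to pairwise different evaluation points, whereas several calls of a program may share one point. A *folding* of $\Pi$ records this. It is a surjection $\theta:[m]\to E$ onto a set of sites with $\tau_{\theta(j)}=\tau_j$. Up to renaming sites there are finitely many foldings, and each satisfies $|E_\tau|\le N_\tau$.

A *trace* over $\theta$ is a pair $(u,\zeta)\in\mathbb R^{n+m}\times\mathcal J_E$ with

$$
a_j(u)=w_{\theta(j)},\qquad u_{n+j}=o_{\theta(j)}\qquad\text{for all }j\in[m].
$$

Running $\Pi$ with a library $\phi$ produces a trace. Its sites are the different pairs $(\tau_j,a_j(u))$, and $\zeta=j^1_E\phi(w)$. Conversely, if a trace satisfies $\zeta=j^1_E\phi(w)$, then $u$ solves (3), so the trace comes from a run.

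It is convenient to treat the output of a call as slot $0$. Put $w_{e,0}=o_e$, $\gamma_{e,0}=-1$ and $i(j,0)=n+j$. If call $j$ reads a variable in slot $l\ge1$, let $u_{i(j,l)}$ be this variable. Let $\sigma_{j,l}=\operatorname{sign}u_{i(j,l)}$ if the slot holds an absolute value, and $\sigma_{j,l}=1$ otherwise.

A trace defines the matrix $M\in\mathbb R^{m\times(n+m)}$ with rows

$$
M_j=\sum_l\sigma_{j,l}\,\gamma_{\theta(j),l}\,\mathbf 1_{i(j,l)} . \tag{7}
$$

The sum runs over slot $0$ and the slots that read a variable, and $\mathbf 1_i$ is the $i$-th unit row vector. Let $M^\circ$ arise from $M$ by deleting the columns $n+j$ with $u_{n+j}=0$.

Finally, let $B_\theta\subseteq\mathcal J_E$ be the set of all $\zeta$ that belong to a trace over $\theta$ with $\mathbf g\ge0$, $\mathbf h=0$ and $\operatorname{rank}M^\circ<m$. By (S1), this set is $K$-semialgebraic.

**Lemma 10 (The defect as a corank).** The trace of a feasible input $x$ satisfies $\operatorname{def}(x)=m-\operatorname{rank}M^\circ$. Consequently, $\phi\in\mathcal G_\Pi$ if and only if $j^1_E\phi(\Omega_E)\cap B_\theta=\emptyset$ for every folding $\theta$.

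*Proof.* By the chain rule,

$$
M=\begin{bmatrix}
\mathrm D_1c&\mathrm D_2c\,\Sigma+\mathrm D_3c-I_s&0&0\\
\mathrm D_1g&\mathrm D_2g\,\Sigma+\mathrm D_3g&-I_p&0\\
\mathrm D_1h&\mathrm D_2h\,\Sigma+\mathrm D_3h&0&-I_q
\end{bmatrix}.
$$

Its kernel is $\{(\xi,J\xi):\xi\in\mathbb R^n\}$. Hence $\ker M^\circ\cong\ker J_A$, and

$$
\operatorname{rank}M^\circ=(n+m-|A|)-(n-\operatorname{rank}J_A)=m-\operatorname{def}(x).
$$

The second claim follows from the correspondence between runs and traces. ∎

**Example 11 (The two programs in (2)).** Consider a kink with $x_1=x_2$. There is one site, and admissibility means $\operatorname{td}(\zeta)\ge3$.

For the first program, $\zeta=((x_1,x_1),0,(\gamma_1,\gamma_2))$. Admissibility makes $x_1,\gamma_1,\gamma_2$ algebraically independent, so $\det J_z=\gamma_1^2-\gamma_2^2\ne0$.

For the second program, $\zeta=((x_0,x_1),0,(\gamma_1,\gamma_2))$. Admissibility leaves room for one algebraic relation, and the relation $\gamma_2=0$ violates LIKQ.

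In general, the partial derivatives in an admissible trace may satisfy many relations, even if the program is unbranched. However, each relation must be compensated by an additional value among the variables. The next lemma exploits this balance.

For a finite family $F$ of real numbers, let $\nu(F)=|F|-\operatorname{td}(F)$. This number does not increase when passing to a subfamily, and it is superadditive on families with disjoint index sets. If $\nu(F)>0$, then some member is algebraic over the field generated by $K$ and the others, and removing it lowers $\nu$ by one.

**Lemma 12 (A Hall condition for dependent entries).** Consider a finite bipartite multigraph with vertex classes $E$ and $V$ and a real label $b_\lambda$ on each edge $\lambda$. For $S\subseteq E$, let $\Gamma(S)$ be the set of neighbors of $S$, and let $\nu(S)$ be the value of $\nu$ on the labels of the edges at $S$.

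Let $H=\sum_\lambda b_\lambda H_\lambda$ be a matrix with row blocks indexed by $E$ and column blocks indexed by $V$. If $\lambda$ joins $e$ and $v$, assume that $H_\lambda$ has entries in $K$, vanishes outside the block $(e,v)$, and has full row rank in this block. If

$$
|\Gamma(S)|\ge|S|+\nu(S)\qquad\text{for all }S\subseteq E, \tag{8}
$$

then $H$ has full row rank.

*Proof.* The proof is by induction on $|E|+|V|$. The case $E=\emptyset$ is trivial.

*Case 1: equality holds in (8) for some $S$ with $\emptyset\ne S\ne E$.* The rows belonging to $S$ vanish outside the columns belonging to $\Gamma(S)$. Thus $H$ is block triangular, with diagonal blocks given by the subgraphs on $(S,\Gamma(S))$ and $(E\setminus S,V\setminus\Gamma(S))$. The first subgraph inherits (8). For $S'\subseteq E\setminus S$,

$$
|\Gamma(S')\setminus\Gamma(S)|=|\Gamma(S\cup S')|-|\Gamma(S)|\ge|S'|+\nu(S\cup S')-\nu(S)\ge|S'|+\nu(S').
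$$

Deleting edges does not increase $\nu$, so the second subgraph also satisfies (8). By induction, both diagonal blocks have full row rank, and so does $H$.

*Case 2: Case 1 does not apply and $\nu(E)>0$.* Choose an edge whose removal lowers $\nu(E)$. Delete its endpoint $v\in V$, together with all edges and columns belonging to $v$. Each $|\Gamma(S)|$ drops by at most one, and no $\nu(S)$ increases. For nonempty $S\neq E$, inequality (8) was strict and therefore persists. For $S=E$ it persists because $\nu(E)$ drops. By induction, the remaining matrix has full row rank.

*Case 3: $\nu(E)=0$.* By (8) and Hall's theorem, there is a matching that covers $E$. Replace the labels by one on the matching and by zero elsewhere. The resulting matrix has full row rank, since different row blocks use different column blocks. Some minor of $H$ that uses all rows is therefore a nonzero polynomial over $K$ in the labels. The actual labels are algebraically independent over $K$, so this minor does not vanish. ∎

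**Theorem 13 (Admissible traces).** Let $(u,\zeta)$ be a trace over $\theta$ with admissible $\zeta$. Let $R\subseteq[m]$ contain no branched pair $\{j,j'\}$ with $\theta(j)=\theta(j')$. Then the rows of $M^\circ$ indexed by $R$ are linearly independent.

*Proof.* Choose real numbers $t_e$, $e\in E$, that are algebraically independent over the countable field $K(\zeta)$. Let $H$ consist of the rows $t_{\theta(j)}M_j$ with $j\in R$, restricted to the columns $i$ with $u_i\notin K$. Since $0\in K$, all these columns occur in $M^\circ$. It suffices to show that $H$ has full row rank.

Put $V=\{|u_i|:u_i\notin K\}$. Assign row $j$ to the block $\theta(j)\in E$ and column $i$ to the block $|u_i|\in V$; empty row blocks are allowed. For each pair $\lambda=(e,l)$ with $0\le l\le r_e$ and $w_{e,l}\notin K$, introduce an edge from $e$ to $|w_{e,l}|$ with label $b_\lambda=t_e\gamma_{e,l}$.

For such an edge and any $j\in\theta^{-1}(e)$, slot $l$ of call $j$ cannot hold a constant. It therefore holds a variable with $|u_{i(j,l)}|=|w_{e,l}|$, and $\sigma_{j,l}=\pm1$. In particular, $|w_{e,l}|\in V$. Let $H_\lambda$ have the entry $\sigma_{j,l}$ in position $(j,i(j,l))$ for each $j\in R\cap\theta^{-1}(e)$, and zeros elsewhere. Every slot that holds a variable with value outside $K$ gives an edge, so (7) yields $H=\sum_\lambda b_\lambda H_\lambda$.

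The map $j\mapsto i(j,l)$ is injective on $R\cap\theta^{-1}(e)$. This is clear for $l=0$. For $l\ge1$, two calls with the same site never hold different constants in a slot, so a failure of injectivity would give a branched pair excluded by the hypothesis. Hence the block of $H_\lambda$ belonging to $\lambda$ has full row rank.

It remains to check (8). Let $S\subseteq E$ and $\gamma_S=(\gamma_e)_{e\in S}$. Each $w_{e,l}$ with $e\in S$ and $0\le l\le r_e$ lies in $K$ or, up to sign, in $\Gamma(S)$. By admissibility,

$$
d(S)\le\operatorname{td}(\pi_S\zeta)\le|\Gamma(S)|+\operatorname{td}(\gamma_S).
$$

Since $\gamma_{e,0}=-1$, the $d(S)$ numbers $t_e\gamma_{e,l}$ with $e\in S$ and $0\le l\le r_e$ generate the field $K((t_e)_{e\in S},\gamma_S)$. Its transcendence degree is $|S|+\operatorname{td}(\gamma_S)$. The labels at $S$ form a subfamily of these numbers, so

$$
\nu(S)\le d(S)-|S|-\operatorname{td}(\gamma_S)\le|\Gamma(S)|-|S|.
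$$

Lemma 12 now applies. ∎

## 5 Genericity of LIKQ

For $\kappa\in\{2,3\}$, let $\mathcal P_\kappa(\Pi)$ be the space of polynomial libraries with $\deg P_\tau<\kappa N_\tau$ for all $\tau$.

**Theorem 14 (LIKQ is generic for unbranched programs).** Let $1\le k\le\infty$.

a) For every library in the dense $G_\delta$ set $\mathcal G\subset\mathcal L^k$, every program $\Pi$ and every feasible $x$,

$$
\operatorname{def}(x)\le\operatorname{cov}(x). \tag{9}
$$

In particular, each library in $\mathcal G$ yields LIKQ at all feasible points of all unbranched programs.

b) Let $\Pi$ be a program and $\phi\in\mathcal L^2$. For all $P\in\mathcal P_2(\Pi)$ outside a set of Hausdorff codimension at least one, the library $\phi+P$ satisfies (9) at all feasible points. If $\Pi$ is unbranched, then $\phi+P\in\mathcal G_\Pi$ for these $P$.

c) For every program $\Pi$ and every compact $X\subset\mathbb R^n$, the set $\mathcal G_\Pi(X)$ is open in the strong $C^1$-topology. If every call reads all inputs, then $\mathcal G_\Pi$ is open in this topology as well.

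*Proof.* a) By Lemma 8 b), $\mathcal G$ is a dense $G_\delta$ set. For a library in $\mathcal G$, the trace of $x$ has an admissible multijet. The conflicts at $x$ are exactly the branched pairs with $\theta(j)=\theta(j')$. Let $R$ be the complement of a smallest set of calls that meets all conflicts. Lemma 10 and Theorem 13 give

$$
\operatorname{def}(x)=m-\operatorname{rank}M^\circ\le m-|R|=\operatorname{cov}(x).
$$

b) Apply Lemma 8 a) to the sets of sites of the finitely many foldings of $\Pi$. Outside the union of the exceptional sets, every run of $\Pi$ with the library $\phi+P$ has an admissible multijet. The argument in a) then applies.

c) Let $\phi\in\mathcal G_\Pi(X)$. The points at which $\phi_\tau$ is evaluated for inputs in $X$ form a compact set. Let $L_\tau$ be its closed neighborhood of radius one. The claim is that there is an $\varepsilon>0$ such that $\psi\in\mathcal G_\Pi(X)$ whenever the values and first derivatives of $\psi_\tau-\phi_\tau$ are smaller than $\varepsilon$ in modulus on $L_\tau$ for all $\tau$.

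Otherwise, there are libraries $\psi^{(i)}$ converging to $\phi$ in this sense and inputs $x^{(i)}\to x$ in $X$ such that $x^{(i)}$ is feasible and violates LIKQ for $\psi^{(i)}$. By induction over the calls, the arguments eventually lie in the sets $L_\tau$, and the outputs and gradients converge to those of $\phi$ at $x$. In particular, $x$ is feasible, so its matrix $M^\circ$ has rank $m$.

For large $i$, every nonzero component of $u$ has the same sign in $u^{(i)}$. In (7), the sign of a variable affects only the column of that variable. Hence the columns retained in $M^\circ$ are also retained for $x^{(i)}$, and they converge to $M^\circ$. They have rank $m$ for large $i$, which contradicts Lemma 10. This proves the claim.

Now let every call read all inputs, and let $\phi\in\mathcal G_\Pi$. Apply the claim to $X_\ell=\{x:\ell\le\|x\|\le\ell+1\}$ for $\ell=0,1,\dots$, obtaining sets $L_{\tau,\ell}$ and numbers $\varepsilon_\ell$. All points of $L_{\tau,\ell}$ have norm at least $\ell-1$, so these sets form a locally finite family. Thus there are positive continuous functions on the spaces $\mathbb R^{r_\tau}$ that are at most $\varepsilon_\ell$ on $L_{\tau,\ell}$ for every $\ell$. They define a strong $C^1$-neighborhood of $\phi$ inside $\mathcal G_\Pi$. ∎

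**Corollary 15 (Independent components).** For every $1\le k\le\infty$, the tuples $(c_1,\dots,c_s,g,h)$ for which LIKQ holds at all feasible points of (1) form an open and dense set in the strong $C^k$-topology. For $C^2$ data, LIKQ holds at all feasible points after almost every affine perturbation of these functions. This remains true if each component has a prescribed nonempty set of arguments and is perturbed only in those.

*Proof.* Give each scalar component its own routine. The program is unbranched, and $N_\tau=1$ for all $\tau$. Density and the statements on affine perturbations follow from Theorem 14 a) and b). Without restrictions on the arguments, every call reads all inputs, and c) gives openness. ∎

The first sentence is [BBSW24, Theorem 16] without the assumption $k\ge n-q$. That assumption alone could also be removed from the original theorem by smooth approximation.

For branched programs, the bound (9) does not always decide whether LIKQ is generic. The next theorem does.

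**Theorem 16 (Characterization of genericity).** For a program $\Pi$ and $1\le k\le\infty$, the following are equivalent.

1. The set $\mathcal G_\Pi$ is dense in $\mathcal L^k$.
2. None of the sets $B_\theta$ contains an admissible multijet.
3. $\mathcal G\subseteq\mathcal G_\Pi$.
4. For every $\phi\in\mathcal L^2$ and almost every $P\in\mathcal P_2(\Pi)$, the library $\phi+P$ yields LIKQ at all feasible points.
5. The set $\mathcal G_\Pi\cap\mathcal P_3(\Pi)$ is dense in the finite-dimensional space $\mathcal P_3(\Pi)$ with its Euclidean topology.

If these conditions fail, then LIKQ is violated for all libraries in a nonempty $C^1$-open set. The alternative does not depend on $k$, and it is algorithmically decidable for programs with rational constants.

*Proof.* By Lemma 10, condition 2 implies 3, and 3 implies 1 by Lemma 8 b). By Lemmas 10 and 8 a), condition 2 also implies 4 and, with $\phi=0$, condition 5.

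Suppose that some $B_\theta$ contains an admissible multijet. Lemmas 9 and 10 give $\phi^*\in\mathcal P_3(\Pi)$ such that LIKQ is violated for every library that is $C^1$-close to $\phi^*$ on certain compact sets. These libraries form a nonempty $C^1$-open set. It contains $\phi^*+P$ for all $P\in\mathcal P_3(\Pi)$ with small coefficients, and $\mathcal P_2(\Pi)\subseteq\mathcal P_3(\Pi)$. Hence 1, 4 and 5 all fail.

Condition 5 does not involve $k$. For rational constants it is a first-order sentence over the ordered field $\mathbb R$ that can be written down from $\Pi$. The truth of such sentences is decidable by Tarski's theorem [Tar51]. ∎

**Remark 17 (Sharpness).** Example 5 shows that (9) is attained, with any positive value, by libraries in $\mathcal G$.

The example also gives a converse to Theorem 14 for a natural class. Suppose that $p=q=0$, that the arguments of each call are pairwise different inputs, and that two calls of the same routine have at most one input in common. The argument of Example 5 applies to any branched pair of such a program. In this class, LIKQ is therefore generic if and only if the program is unbranched.

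Outside this class, branching can be harmless. Consider $z_1=\phi(x_1,x_1)$ and $z_2=\phi(x_2,x_1)$ with $\phi\in\mathcal G$. If $x_1\ne x_2$, then LIKQ follows from (9). At a kink with $x_1=x_2$, the numbers $\gamma_1,\gamma_2$ are algebraically independent as in Example 11, and $\det J_z=\gamma_1(\gamma_1+\gamma_2)\ne0$.

**Remark 18 (Openness can fail).** The additional hypothesis in Theorem 14 c) cannot be dropped, even if no routine is shared. Let

$$
z_1=\phi_1(x_1,x_2)=x_2-e^{-x_1}\sin x_1,\qquad z_2=\phi_2(x_2,x_3)=x_2-x_3^2 .
$$

The two gradients never vanish. They are dependent only if $x_3=0$ and $x_1$ is a critical point of $e^{-t}\sin t$. The critical values of this function are nonzero, so LIKQ holds everywhere.

These critical values accumulate at zero. Let $\chi$ be a smooth cutoff that equals one near the origin, and let $b$ be a small critical value, attained at $t$. Replacing $\phi_2$ by $\phi_2-b\chi$ violates LIKQ at $(t,b,0)$. As $b\to0$, these perturbations tend to zero in the strong topology.

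**Remark 19 (Exact arithmetic).** One may also allow steps in (3) that apply a fixed polynomial over $K$, such as a sum or a product, and are not perturbed. Foldings are then defined on the library calls only. The fixed steps add polynomial equations to the definition of a trace and known rows to $M$. The sets $B_\theta$ remain $K$-semialgebraic and Lemma 10 is unchanged, so Theorem 16 holds with the same proof. Theorem 14 a) does not extend in this way, since copying a variable can hide a branched pair.

## 6 Conclusion and Outlook

LIKQ remains a generic assumption when perturbations have to respect the loops, stencils and sparsity of a program, provided that the program is unbranched. This condition can be read off the program text, and one generic library serves all horizons and grid sizes at once. Passing a common variable to the same slot in repeated calls can instead make LIKQ fail stably. Theorem 16 determines exactly when this happens.

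Two questions remain open. The decision procedure in Theorem 16 relies on quantifier elimination, and the complexity of the problem for branched programs has not been determined here. It would also be useful to know for which programs the stationary points are generically nondegenerate when the objective itself is a sum of calls of shared routines. This would require a second-order counterpart of Lemma 12.
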